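\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{times}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\cube}{\{-1,1\}}
\newcommand{\calX}{\mathcal{X}}
\DeclareMathOperator{\Exp}{\mathbf{E}}

\title{Bandit Multiclass Linear Classification:\\
A Memory Threshold for the Separable Case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much memory an online classifier needs in order to learn from
bandit feedback. The examples lie in the unit ball of $\R^d$, come from three
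classes, and are linearly separable with margin $\gamma$. With full
information, or under strong separability, $\widetilde O(d)$ bits suffice for
$O(1/\gamma^2)$ mistakes. Under the standard, weak, notion of separability we
find a threshold at about $d\Delta$ bits, where $\Delta=\min(1/\gamma^2,d)$.
\begin{enumerate}
\item A deterministic algorithm with $S\ge d$ bits of memory can be forced to
err in each of $T$ rounds whenever $S\le d\Delta/\log^{O(1)}(dT)$. If the
algorithm may also guess at random, discarding the guesses that fail, it still
makes $\Omega(\sqrt T)$ mistakes.
\item With $\widetilde O(d\Delta)$ bits, a known deterministic algorithm makes
$\widetilde O(\Delta)$ mistakes. It stores every example on which it errs.
\end{enumerate}
The lower bound is unconditional and allows arbitrary hypotheses and unlimited
computation. It also applies to deterministic full-information learning of an
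intersection of two halfspaces. At margin $1/\sqrt d$, memory
$d^{2-\epsilon}$ forces $2^{d^{\Omega(\epsilon)}}$ mistakes, while for one
halfspace nearly linear memory gives $O(d)$ mistakes.
\end{abstract}

\section{Introduction}
\label{section:introduction}

We consider \textsc{Online Multiclass Linear Classification with Bandit
Feedback} \citep{KST08}. There are $K$ classes and $T$ rounds. In round $t$ an
adversary selects a feature vector $x_t\in\R^d$ with $\norm{x_t}\le1$ and a
label $y_t\in\{1,\dots,K\}$. The learner sees $x_t$, announces a label
$\widehat y_t$, and is told only the bit $z_t=\mathbf 1[\widehat y_t\ne y_t]$.
Its goal is to keep the number of mistakes $\sum_t z_t$ small.

Suppose that a linear classifier labels all the examples correctly with margin
$\gamma$. If $y_t$ were revealed, the \textsc{Multiclass Perceptron} would make
at most $2/\gamma^2$ mistakes \citep{CS03}. It would also never store an
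example, since each mistake is added into $K$ weight vectors and then
forgotten. The basic question about the bandit problem is whether it has an
algorithm of this kind.

\citet{BPSTWZ19} gave one for \emph{strongly} separable data, where one
hyperplane separates each class from all the others. It keeps $K$ weight
vectors and makes $O(K/\gamma^2)$ mistakes in expectation. For \emph{weakly}
separable data, which is the standard assumption, they obtained a finite
mistake bound from a kernel method that keeps a growing list of past examples.
They also showed that failures cannot simply be thrown away: an
\emph{ignorant} algorithm, one that does not change its state after a mistake,
can be forced to make a number of mistakes that is exponential in $d$ at small
constant margin. This leaves open whether failures can be \emph{summarized},
as the Perceptron summarizes them.

We show that they cannot, already for $K=3$, for a class of algorithms that
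includes all deterministic ones. Let
\[
\Delta=\min\left(1/\gamma^2,\ d\right).
\]
An algorithm that stores each of its failures makes $\widetilde O(\Delta)$
mistakes and uses $\widetilde O(d\Delta)$ bits
(Theorem~\ref{theorem:upper}).\footnote{The notation $\widetilde O$ hides
factors polylogarithmic in $d$ and $1/\gamma$. Logarithms written $\log$ are
to base $2$.} Our main result, Theorem~\ref{theorem:lower}, says that a
deterministic algorithm with $S$ bits of memory, where
\[
d\le S\le \frac{d\Delta}{\log^{O(1)}(dT)},
\]
errs in \emph{every} round of some weakly separable sequence of length $T$.
For example, let $\gamma=1/\sqrt d$. Then $\widetilde O(d^2)$ bits give
$\widetilde O(d)$ mistakes, and $d^{2-\epsilon}$ bits force
$2^{d^{\Omega(\epsilon)}}$ mistakes. Nothing is assumed about the running time
or about what the memory contains. It may hold weight vectors, a sketch, a
budget of support vectors, or the parameters of a neural network.

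The theorem also covers algorithms that guess at random and ignore the guesses
that fail. All bandit algorithms of \citet{BPSTWZ19} have this form. For such
algorithms the lower bound is $\Omega(\sqrt T)$, the rate that
\textsc{Banditron} \citep{KST08} already attains. So within one class of
algorithms, nearly linear memory gives $O(1/\gamma^2)$ mistakes under strong
separability and cannot improve on the rate $\sqrt T$, over very long horizons,
under weak separability.

The hard sequences have a simple geometry: class 1 is a slab, and classes 2 and
3 lie on its two sides. As a consequence, the same memory threshold holds for
deterministic online learning of an intersection of two halfspaces with a
margin (Corollary~\ref{corollary:halfspaces}). To our knowledge, this is the
first superpolynomial lower bound for that problem which restricts neither the
form of the hypotheses nor the way an example is processed.

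The main tool is a statement about finite automata
(Theorem~\ref{theorem:rewriting}). If an automaton with few states accepts
half of all long sequences of vectors, then it accepts a sequence that avoids a
wide slab around the origin. To prove it we take a random sequence and
repeatedly replace its segments by other segments that lead to the same state.

\section{Related work}
\label{section:related-work}

\citet{AL99} reduced bandit feedback to full information by running many copies
of a full-information learner. For weakly separable data, the inefficient
algorithms of \citet{KST08} and \citet{DH13} make $\widetilde O(K^2d)$ and
$O(K\log K/\gamma^2)$ mistakes, respectively. Section~\ref{section:upper} only
counts the memory that this approach needs. The closest earlier lower bound is
the one of \citet{BPSTWZ19} for ignorant algorithms. We borrow its way of
handling randomized predictions, which is to distinguish whether class 1 is
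predicted with probability at least $1-1/\sqrt T$. That bound uses $K=2$, where
the Perceptron succeeds, so it does not extend to algorithms that update on
mistakes.

\citet{KS08} learn intersections of a constant number of halfspaces with a
margin in quasipolynomial time, and \citet{KS04} ask whether the performance of
the Perceptron is attainable. Recent algorithms run in time exponential in
roughly $\sqrt d$ \citep{APS26,PV26,Lu26}. Earlier superpolynomial lower bounds
for two halfspaces restrict the hypothesis \citep{KhotSaket11}, concern
representations by a single halfspace in a feature space \citep{BMT19,BJ26}, or
allow only correlational statistical queries \citep{DMRT25}. The cryptographic
and general statistical query lower bounds need a growing number of halfspaces;
see \citet{Tiegel24}.

\citet{Raz16} proved that learning parities takes quadratic memory or
exponentially many examples, and \citet{GRT18} extended this to classes whose
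matrix is a good extractor. Two halfspaces with polynomial margin have a
quasipolynomial statistical query algorithm, so that route cannot give the
bounds proved here. Superlinear memory lower bounds are also known for one-pass
linear prediction \citep{DKS19}, linear regression \citep{SSV19}, and convex
optimization \citep{MSSV22,Blanchard24}. Those problems are convex, and
gradient methods solve them in small memory given a number of steps polynomial
in the dimension, the conditioning and the inverse accuracy.

Our proof halves the time interval and conditions on the states at its
endpoints, a device familiar from the generator of \citet{Nisan92}. We combine
it with the blowing-up property of the Hamming cube, in the form given by the
bounded differences inequality \citep{McDiarmid89}.

\section{Notions of separability and of bounded memory}
\label{section:notions}

We use the two notions of separability of \citet{BPSTWZ19}. Throughout,
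$\gamma\in(0,1]$ and all feature vectors lie in the unit ball of $\R^d$.

\begin{definition}[Linear separability]
A sequence $(x_1,y_1),\dots,(x_T,y_T)$ is \emph{weakly separable with margin
$\gamma$} if some $w_1,\dots,w_K\in\R^d$ with $\sum_i\norm{w_i}^2\le1$ satisfy
\[
\ip{w_{y_t}}{x_t}\ge\ip{w_i}{x_t}+\gamma
\qquad\text{for all $t$ and all $i\ne y_t$.}
\]
It is \emph{strongly separable with margin $\gamma$} if the vectors can be
chosen so that $\ip{w_{y_t}}{x_t}\ge\gamma/2$ and $\ip{w_i}{x_t}\le-\gamma/2$
for all $t$ and all $i\ne y_t$.
\end{definition}

We charge an algorithm only for what it carries from one round to the next.

\begin{definition}[Algorithm with $S$ bits of memory]
An algorithm with $S$ bits of memory consists of a set of at most $2^S$ states,
an initial state, a prediction rule $p$, and an update function $U$. In state
$\sigma$, given $x$, it draws $\widehat y$ from the distribution
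$p(\cdot\mid\sigma,x)$. After feedback $z$ it moves to the state
$U(\sigma,x,\widehat y,z)$. The algorithm is \emph{deterministic} if every
$p(\cdot\mid\sigma,x)$ is a point mass. It is \emph{guess-ignorant} if
\[
U(\sigma,x,\widehat y,1)=\sigma
\qquad\text{whenever}\qquad 0<p(\widehat y\mid\sigma,x)<1 .
\]
\end{definition}

The maps $p$ and $U$ are arbitrary and may depend on $d$, $\gamma$ and $T$. A
guess-ignorant algorithm may learn from every success and from every failure of
a deterministic prediction. Deterministic algorithms and ignorant algorithms
are both special cases.

To count the bits used by familiar algorithms, round each coordinate of $x_t$
toward zero to a multiple of $\gamma/(4\sqrt d)$. This moves $x_t$ by at most
$\gamma/4$, so it preserves either kind of separability with margin $\gamma/2$.
A rounded example takes $O(d\log(2d/\gamma))$ bits. On rounded examples the
\textsc{Multiclass Perceptron} makes $O(1/\gamma^2)$ updates, and hence its
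weights fit in $O(Kd\log(2d/\gamma))$ bits. The same holds, under strong
separability, for Algorithm~1 of \citet{BPSTWZ19}, which is guess-ignorant.

\section{Algorithm that stores its mistakes}
\label{section:upper}

The following theorem is the reduction of \citet{AL99} run on rounded examples.
We give the short proof in Appendix~\ref{section:proof-upper}.

\begin{theorem}[Mistake upper bound with large memory]
\label{theorem:upper}
Let
\[
M=2K\ln(2K)\cdot\min\left(8/\gamma^2,\ Kd\log(1+8/\gamma)\right).
\]
There is a deterministic algorithm with $O(Md\log(2d/\gamma))$ bits of memory
that makes at most $M$ mistakes on every sequence that is weakly separable with
margin $\gamma$.
\end{theorem}

For $K=3$ this is $\widetilde O(\Delta)$ mistakes and $\widetilde O(d\Delta)$
bits. The state of the algorithm is just the list of the rounded examples on
which it has erred.

\section{Mistake lower bound for smaller memory}
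\label{section:lower}

\begin{theorem}[Mistake lower bound]
\label{theorem:lower}
There is an absolute constant $C$ with the following property. Let $K=3$ and
$T\ge4$, and suppose that
\begin{equation}
\label{equation:memory}
d\le S\le\frac{d\Delta}{C\log^{17}(dT)} .
\end{equation}
\begin{enumerate}
\item For every deterministic algorithm with $S$ bits of memory there is a
sequence of $T$ examples in $\R^d$, weakly separable with margin $\gamma$, on
which the algorithm makes $T$ mistakes.
\item For every guess-ignorant algorithm with $S$ bits of memory there is an
adversary, whose examples are always weakly separable with margin $\gamma$,
against which the expected number of mistakes in $T$ rounds is at least
$\sqrt T/4$.
\end{enumerate}
\end{theorem}

The adversary in part 2 fixes the weight vectors and a list of examples in
advance. It looks at the predictions only to decide how often to repeat an
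example. We have not tried to optimize the exponent $17$.

If $1/\gamma$ is polynomially related to $d$, the two theorems determine, up to
polylogarithmic factors, the memory that these algorithms need for a polynomial
mistake bound. Indeed, $S=d\Delta/\log^{18}d$ satisfies
\eqref{equation:memory} with $T=d^{\omega(1)}$.

\begin{corollary}[Intersections of two halfspaces]
\label{corollary:halfspaces}
Let $T\ge4$ and assume \eqref{equation:memory}. Every deterministic online
binary classifier with full information and $S$ bits of memory makes $T$
mistakes on some sequence of $T$ points in the unit ball of $\R^d$ that is
labeled by an intersection of two halfspaces. Every point of the sequence is at
distance at least $\gamma$ from both bounding hyperplanes.
\end{corollary}

The corollary is proved in Appendix~\ref{section:consequences}. There we also
show that the bound $\Omega(\sqrt T)$ holds for an arbitrary update function
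$U$ if exploration follows a fixed schedule, as it does in \textsc{Banditron}.

\paragraph{Remark.}
Theorem~\ref{theorem:lower} does not cover all randomized algorithms. It
applies to any of them if the adversary knows the random seed. We do not know
whether it holds when fresh random bits may enter the memory freely. Nor does
it decide whether polynomial time and a polynomial mistake bound are possible
for $K=3$, since such an algorithm could use more than $d^2$ bits.

\medskip

We derive Theorem~\ref{theorem:lower} from the next theorem, whose proof is in
Section~\ref{section:rewriting}. An \emph{automaton} means a deterministic
finite automaton.

\begin{theorem}[Accepted words that avoid a slab]
\label{theorem:rewriting}
Let $L$ be an integer larger than an absolute constant, and let $k,n,s$ be
positive integers with
\begin{equation}
\label{equation:parameters}
k\le2^L,\qquad n\ge\max(kL^6,L^{11}),\qquad s\le kn/L^9 .
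\end{equation}
Put $D=(L+1)n$ and $N=k2^L$. Suppose that an automaton with at most $2^s$
states over the alphabet $\cube^D$ accepts at least half of the words of length
$N$. Let $H\subseteq\cube^D$ with $|H|\le4^L$. Then there are an accepted word
$(\xi_1,\dots,\xi_N)$ and a vector $w\in\R^D$ such that
\[
\norm{w}^2\le\frac{1500kL}{n},\qquad
|\ip{w}{\xi_t}|\ge2\ \text{ for all } t,\qquad
|\ip{w}{h}|\le1\ \text{ for all } h\in H .
\]
\end{theorem}

\subsection{Proof of Theorem~\ref{theorem:lower}}

\paragraph{Overview.}
When the learner is about to predict class 1, we want the example to lie
outside a slab. The feedback then does not reveal on which side it lies. When
the learner is about to do anything else, we want the example to lie inside the
slab. Examples of the second kind can be taken from a short fixed list $H$,
because the learner has few states. Theorem~\ref{theorem:rewriting} supplies
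the examples of the first kind and the slab.

\paragraph{Parameters.}
Let
\[
L=\lceil\log(dT)\rceil,\qquad
n=\left\lfloor\frac{d-1}{L+1}\right\rfloor,\qquad
k=\left\lfloor\frac{\Delta}{2L^7}\right\rfloor,\qquad s=2S .
\]
Condition \eqref{equation:memory} gives $d\ge\Delta\ge C\log^{17}(dT)$. If $C$
is large enough, then $L$ is large, $n\ge d/(2L)\ge L^{11}$,
$k\ge\Delta/(4L^7)$, and $S\le d\Delta/(16L^{17})$. Hence $kL^6\le n$,
$k\le2^L$, and $kn/L^9\ge d\Delta/(8L^{17})\ge s$. So
\eqref{equation:parameters} holds. Also $D+1\le d$ and $N\ge2T$.

With each $\xi\in\cube^D$ we associate the unit vector
$x(\xi)=\frac1{\sqrt2}(1,\xi/\sqrt D)$, padded with zeros to length $d$.

\paragraph{Phases.}
Fix a guess-ignorant algorithm and let $\delta=1/\sqrt T\le1/2$. Call a pair
$(\sigma,\xi)$ \emph{confident} if $p(1\mid\sigma,x(\xi))\ge1-\delta$. For
every pair we define a \emph{phase}, which consists of one or more rounds with
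feature vector $x=x(\xi)$, and a next state $\nu(\sigma,\xi)$.
\begin{enumerate}
\item[(a)] If the pair is confident, $x$ is shown once, with a label in
$\{2,3\}$ to be specified later. Put $\nu(\sigma,\xi)=U(\sigma,x,1,1)$. If the
algorithm does not predict 1, we say that it \emph{deviates}.
\item[(b)] If $0<p(1\mid\sigma,x)<1-\delta$, then $x$ is shown with label 1
until the algorithm predicts 1. Each wrong label has probability less than one,
so the failures do not change the state. Put $\nu(\sigma,\xi)=U(\sigma,x,1,0)$.
\item[(c)] If $p(1\mid\sigma,x)=0$, then $x$ is shown once with label 1. Put
$\nu(\sigma,\xi)=U(\sigma,x,j,1)$ if some label $j$ has probability one, and
$\nu(\sigma,\xi)=\sigma$ otherwise.
\end{enumerate}
Unless it deviates, the algorithm ends the phase in state $\nu(\sigma,\xi)$.

\paragraph{The automaton.}
Call a state $\sigma$ \emph{hesitant} if $(\sigma,\xi)$ is confident for fewer
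than half of all $\xi$. Draw $S+1$ independent uniform points of $\cube^D$. For
a given hesitant state, all of them form confident pairs with probability at
most $2^{-S-1}$. By a union bound there is a set $H$ of size at most
$S+1\le4^L$ that contains, for every hesitant $\sigma$, a point $h_\sigma$ such
that $(\sigma,h_\sigma)$ is not confident.

The automaton keeps a state $\sigma$ of the algorithm, starting from the
initial one, and a counter, starting from $0$. It reads a letter $\xi$ as
follows.
\begin{itemize}
\item If $(\sigma,\xi)$ is confident, it replaces $\sigma$ by $\nu(\sigma,\xi)$
and increments the counter.
\item Otherwise, if $\sigma$ is hesitant, it replaces $\sigma$ by
$\nu(\sigma,h_\sigma)$ and increments the counter.
\item Otherwise it does nothing.
\end{itemize}
Once the counter reaches $T$, the automaton accepts and ignores further
letters. It has at most $2^S(T+1)\le2^s$ states. Until it accepts, a uniform
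letter increments the counter with conditional probability at least $1/2$.
Since $N\ge2T$, it accepts at least half of the words of length $N$.

Take the word and the vector $w$ given by Theorem~\ref{theorem:rewriting}. The
run on this word specifies $T$ consecutive phases. Each phase of type (a) uses
a letter of the word, so its point $\xi$ has $|\ip w\xi|\ge2$. Give it label 2
if $\ip w\xi>0$ and label 3 otherwise. Each phase of type (b) or (c) has label
1 and uses a point of $H$, so its point has $|\ip w\xi|\le1$.

\paragraph{Separability.}
Let $\alpha=(9/4+2D\norm w^2)^{-1/2}$ and
\begin{equation}
\label{equation:weights}
w_1=\alpha\,(3/2,\,0),\qquad w_2=\alpha\,(0,\,\sqrt D\,w),\qquad w_3=-w_2 .
\end{equation}
Then $\sum_i\norm{w_i}^2=1$, and the three scores of $x(\xi)$ are
$\frac{\alpha}{\sqrt2}\left(\frac32,\ip w\xi,-\ip w\xi\right)$. In every phase
the assigned label wins by at least $\alpha/(2\sqrt2)$. This is at least
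$\gamma$, because for large $L$
\[
\frac8{\alpha^2}=18+16D\norm w^2\le18+24000L(L+1)k\le\Delta\le\frac1{\gamma^2}.
\]

\paragraph{Mistakes.}
The adversary plays the phases in order until $T$ rounds have passed. If the
algorithm deviates, the adversary repeats the current example in all remaining
rounds.

A deterministic algorithm never deviates and has no phases of type (b). It errs
in every round, which proves part 1.

In general, consider the rounds up to and including the first deviation, or all
$T$ rounds if there is none. Let $A$ count those that belong to phases of type
(a), and let $A'$ count the others. The conditional probability of a mistake is
at least $1-\delta$ in the former and at least $\delta$ in the latter. So the
expected number of mistakes is at least $(1-\delta)\Exp[A]+\delta\Exp[A']$. If
$\Exp[A]\ge\sqrt T/2$, this is at least $\sqrt T/4$. Otherwise, the probability
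of a deviation is at most $\delta\Exp[A]<1/2$. Then $\Exp[A+A']\ge T/2$, and
the expected number of mistakes is at least $\delta T/2=\sqrt T/2$. This proves
part 2. \qed

\section{From random words to separable words}
\label{section:rewriting}

This section proves Theorem~\ref{theorem:rewriting}.

\paragraph{Overview.}
Suppose that a segment of the word has $2k$ letters $v_1,\dots,v_{2k}$ inside
the slab. Random vectors are nearly orthogonal, so adding a multiple of
$\sum_i\varepsilon_iv_i$ to $w$, with random signs $\varepsilon_i$, moves these
letters out and hardly affects the others. We cannot afford a separate
correction for each of the exponentially many segments. Instead, we draw one
correction $\sum_i\varepsilon_iv_i'$ from fresh random vectors and adapt every
segment to it.

This is possible because the state at the end of a segment says little about
$(v_1,\dots,v_{2k})$. The tuples that are compatible with this state form a
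large set, and a large set comes close to the fresh tuple
$(v_1',\dots,v_{2k}')$. We replace the segment by one whose tuple is close. The
resulting error $\sum_i\varepsilon_i(v_i'-v_i)$ spoils at most $k$ letters. We
then join adjacent segments in pairs, which gives at most $2k$ bad letters
again, and repeat. After $L$ corrections we have handled a word of length
$k2^L$.

The random signs are essential, since they keep the errors $v_i'-v_i$ from
adding up in one direction. We may use them because a letter is allowed to
leave the slab on either side. With full information the side would be
revealed, and the Perceptron shows that the argument must then fail.

\paragraph{Notation.}
Split each letter $\xi\in\cube^D$ into blocks $\xi^1,\dots,\xi^{L+1}\in\cube^n$.
Put
\[
\beta=\frac1{L^2},\qquad \tau=\frac1{4(L+1)},\qquad
\theta_\ell=\frac12-\ell\tau\quad(0\le\ell\le L+1).
\]
Let $g_1,\dots,g_L\in\R^n$ be independent, each distributed as $1/n$ times the
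sum of $2k$ independent uniform points of $\cube^n$. Define
\[
u_\ell(\xi)=\sum_{q=1}^{\ell}\ip{g_q}{\xi^q},
\]
and call $\xi$ \emph{$\ell$-bad} if $|u_\ell(\xi)|<\theta_\ell$. A sequence of
vectors in $\cube^n$ is \emph{regular} if, for every choice of at most $2k+1$
of its positions, the Gram matrix of the corresponding vectors is within
$\beta n$ of $nI$ in operator norm. A probability is \emph{negligible} if it is
at most $2^{-\Omega(L^2)}$, with an absolute implied constant. Since
$N,|H|\le4^L$, a union bound over positions, over elements of $H$, or over
pairs of these keeps a probability negligible.

We need two lemmas, both proved in Appendix~\ref{section:estimates}. The first
collects standard facts. The second describes the effect of one correction.

\begin{lemma}[Probabilistic estimates]
\label{lemma:estimates}
\leavevmode
\begin{enumerate}
\item For nonzero $a\in\R^m$, independent uniform signs $\varepsilon_i$ and
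$r>0$,
\[
\Pr\Big[\Big|\sum_ia_i\varepsilon_i\Big|>r\Big]
\le2\exp\Big(-\frac{r^2}{2\norm a^2}\Big).
\]
\item If $\calX\subseteq\cube^m$ has density at least $2^{-B}$, where $B>0$,
then a uniform point is within Hamming distance $\sqrt{2mB}$ of $\calX$ with
probability at least $1-2^{-B}$.
\item A sequence of at most $N$ independent uniform points of $\cube^n$ is
regular, except with negligible probability.
\end{enumerate}
\end{lemma}

\begin{lemma}[Approximate correction]
\label{lemma:correction}
Let $v_1,\dots,v_m\in\cube^n$ be regular, with $m\le N$. Let $t_1<\dots<t_j$ be
positions, with $0\le j\le2k$. Let $(v_1',\dots,v_j')\in\cube^{jn}$ be within
Hamming distance $\beta^2kn/8$ of $(v_{t_1},\dots,v_{t_j})$. Draw
$v_{j+1}',\dots,v_{2k}'\in\cube^n$ and signs
$\varepsilon_1,\dots,\varepsilon_{2k}$ independently and uniformly, and put
\[
g=\frac1n\sum_{i=1}^{2k}\varepsilon_iv_i',\qquad
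e_t=\begin{cases}\varepsilon_i&\text{if $t=t_i$ for some $i\le j$,}\\
0&\text{otherwise.}\end{cases}
\]
Except with negligible probability, $|\ip g{v_t}-e_t|\le\tau$ for all but at
most $k$ positions $t$.
\end{lemma}

The heart of the proof is the following induction. Write $f(a,\omega)$ for the
state that the automaton reaches from state $a$ on the word $\omega$.

\begin{lemma}[Rewriting a segment]
\label{lemma:segment}
Let $0\le\ell\le L$, let $a$ be a state, and let $\omega$ be a uniform word of
length $k2^\ell$, independent of $g_1,\dots,g_L$. Except with negligible
probability, there is a word $\xi$ of the same length such that
\begin{enumerate}
\item $f(a,\xi)=f(a,\omega)$,
\item $\xi_t^q=\omega_t^q$ for all positions $t$ and all blocks $q>\ell$,
\item at most $k$ positions of $\xi$ hold an $\ell$-bad letter.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\eta_\ell$ be the probability that no such word exists, maximized over
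$a$. Taking $\xi=\omega$ shows that $\eta_0=0$. We prove that
\begin{equation}
\label{equation:recursion}
\eta_{\ell+1}\le2\eta_\ell+2^{-\Omega(L^2)},
\end{equation}
with a constant that does not depend on $\ell$. This gives
$\eta_\ell\le2^L\cdot2^{-\Omega(L^2)}$ for all $\ell\le L$, as required.

\emph{Step 1: joining two halves.}
Let $\omega$ be uniform of length $k2^{\ell+1}$ and let $b=f(a,\omega)$. Apply
the definition of $\eta_\ell$ to the first half of $\omega$, started at $a$.
Apply it also to the second half, started at the state reached after the first
half. That state is independent of the second half and of $g_1,\dots,g_\ell$.
So, except with probability $2\eta_\ell$, both halves can be rewritten. Their
concatenation $\widetilde\xi$ leads from $a$ to $b$, agrees with $\omega$ in
all blocks $q>\ell$, and has at most $2k$ positions with an $\ell$-bad letter.

\emph{Step 2: the set of alternatives is large.}
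For a state $b'$ and $0\le j\le2k$, call a word $\xi$ of length $k2^{\ell+1}$ a
\emph{$(b',j)$-candidate} if
\begin{itemize}
\item $f(a,\xi)=b'$,
\item $\xi$ agrees with $\omega$ in all blocks $q>\ell+1$,
\item the sequence $(\xi_t^{\ell+1})_t$ is regular, and
\item exactly $j$ positions $t_1<\dots<t_j$ of $\xi$ hold an $\ell$-bad letter.
\end{itemize}
The \emph{tuple} of the candidate is
$(\xi_{t_1}^{\ell+1},\dots,\xi_{t_j}^{\ell+1})\in\cube^{jn}$. Let $\calX(b',j)$
be the set of tuples of all $(b',j)$-candidates. Put $B=s+5kL+L^2$, and call
$\calX(b',j)$ \emph{large} if its density in $\cube^{jn}$ is at least $2^{-B}$.
(For $j=0$ the cube has one point.)

The sets $\calX(b',j)$ are determined by $g_1,\dots,g_\ell$ and by the blocks
$q>\ell+1$ of $\omega$. Hence they are independent of the vectors
$\omega_t^{\ell+1}$. By a union bound over $b'$, $j$ and $t_1<\dots<t_j$, the
probability that some $(\omega_{t_1}^{\ell+1},\dots,\omega_{t_j}^{\ell+1})$
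belongs to a set $\calX(b',j)$ that is not large is at most
\[
2^s(2k+1)N^{2k}\,2^{-B}\le2^{s+5kL-B}=2^{-L^2}.
\]
By part 3 of Lemma~\ref{lemma:estimates}, the sequence $(\omega_t^{\ell+1})_t$
is regular except with negligible probability. When it is regular, the word
$\widetilde\xi$ of Step 1 is a $(b,j)$-candidate for some $j$, and its tuple
consists of blocks of $\omega$. Therefore, except with probability
$2\eta_\ell+2^{-\Omega(L^2)}$, the set $\calX(b,j)$ is large for some $j$.

\emph{Step 3: choosing an alternative.}
Condition on values of $\omega$ and $g_1,\dots,g_\ell$ for which this happens,
and fix the smallest such $j$. Generate the next vector as
\[
g_{\ell+1}=\frac1n\sum_{i=1}^{2k}\varepsilon_iv_i',
\]
where all $v_i'\in\cube^n$ and all signs $\varepsilon_i$ are fresh, independent
and uniform. This gives $g_{\ell+1}$ its prescribed distribution. By
\eqref{equation:parameters}, for large $L$,
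\[
B\le\frac{7kn}{L^9}\le\frac{\beta^4kn}{256},
\qquad\text{and so}\qquad
\sqrt{2jnB}\le2\sqrt{knB}\le\frac{\beta^2kn}{8}.
\]
By part 2 of Lemma~\ref{lemma:estimates}, except with probability
$2^{-B}\le2^{-L^2}$, some $(b,j)$-candidate $\xi$ has its tuple within Hamming
distance $\beta^2kn/8$ of $(v_1',\dots,v_j')$. Condition on $v_1',\dots,v_j'$
and fix such a candidate. It has properties 1 and 2 for $\ell+1$.

The signs and the vectors $v_{j+1}',\dots,v_{2k}'$ are still independent and
uniform. So Lemma~\ref{lemma:correction} applies with $v_t=\xi_t^{\ell+1}$.
Except with negligible probability, all but at most $k$ positions $t$ satisfy
\[
|u_{\ell+1}(\xi_t)-u_\ell(\xi_t)-e_t|\le\tau .
\]
Consider such a position. If $\xi_t$ is not $\ell$-bad, then $e_t=0$ and
$|u_{\ell+1}(\xi_t)|\ge\theta_\ell-\tau=\theta_{\ell+1}$. If $\xi_t$ is
$\ell$-bad, then $|e_t|=1$ and
$|u_{\ell+1}(\xi_t)|\ge1-\theta_\ell-\tau\ge\theta_{\ell+1}$, because
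$\theta_\ell\le1/2$. In both cases $\xi_t$ is not $(\ell+1)$-bad. This gives
property 3 and proves \eqref{equation:recursion}.
\end{proof}

\subsection{Proof of Theorem~\ref{theorem:rewriting}}

Draw a uniform word $\omega$ of length $N$ and, independently,
$g_1,\dots,g_L$. Consider the following events.
\begin{enumerate}
\item[(i)] The word $\omega$ is accepted.
\item[(ii)] The conclusion of Lemma~\ref{lemma:segment} holds for $\ell=L$ and
the initial state.
\item[(iii)] $|\ip{\omega_t^{L+1}}{\omega_{t'}^{L+1}}|\le L\sqrt n$ for all
$t\ne t'$, and $|\ip{\omega_t^{L+1}}{h^{L+1}}|\le L\sqrt n$ for all $t$ and all
$h\in H$.
\item[(iv)] $|u_L(h)|\le1/16$ for all $h\in H$.
\item[(v)] $\sum_{q=1}^L\norm{g_q}^2\le20kL/n$.
\end{enumerate}
Event (i) has probability at least $1/2$, and (ii) fails with negligible
probability. By part 1 of Lemma~\ref{lemma:estimates}, (iii) and (iv) also fail
with negligible probability. For (iv), note that $u_L(h)$ is $1/n$ times a sum
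of $2knL$ independent signs and that $2kL/n\le2/L^5$. Since
$\Exp\norm{g_q}^2=2k/n$, Markov's inequality shows that (v) fails with
probability at most $1/10$. So we may fix an outcome in which all five events
hold.

Let $\xi$ be the word given by (ii). It is accepted, its last blocks are those
of $\omega$, and the set $J$ of its positions with an $L$-bad letter has size
at most $k$. We correct these letters directly. With fresh uniform signs
$\varepsilon_t$, let
\[
g_{L+1}=\frac1n\sum_{t\in J}\varepsilon_t\,\xi_t^{L+1}.
\]
Put $e_t=\varepsilon_t$ for $t\in J$ and $e_t=0$ otherwise. By (iii), each of
the numbers $\ip{g_{L+1}}{\xi_t^{L+1}}-e_t$ and $\ip{g_{L+1}}{h^{L+1}}$ is a
linear combination of the signs whose squared coefficients sum to at most
$kL^2/n\le L^{-4}$. Except with negligible probability, all these numbers are
at most $\tau$ in absolute value. Moreover $\Exp\norm{g_{L+1}}^2\le k/n$, so
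$\norm{g_{L+1}}^2\le2k/n$ with probability at least $1/2$. Fix signs for which
both conclusions hold, and let
\[
w=8\,(g_1,\dots,g_{L+1}).
\]
The two cases at the end of the proof of Lemma~\ref{lemma:segment} give
$|\ip w{\xi_t}|\ge8\theta_{L+1}=2$ for every $t$. For $h\in H$ we have
$|\ip wh|\le8(1/16+\tau)\le1$. Finally,
$\norm w^2\le64\cdot22kL/n\le1500kL/n$. \qed

\appendix

\section{Proof of Theorem~\ref{theorem:upper}}
\label{section:proof-upper}

Round the examples as in Section~\ref{section:notions}, so that they are weakly
separable with margin $\gamma/2$. With full information, the
\textsc{Multiclass Perceptron} makes at most $8/\gamma^2$ mistakes on them.
Alternatively, take a $(\gamma/4)$-net of the unit ball of $\R^{Kd}$ of size at
most $(1+8/\gamma)^{Kd}$. Moving $(w_1,\dots,w_K)$ to the nearest net point
changes each difference of scores by at most $\sqrt2\gamma/4<\gamma/2$. So some
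net point labels all the examples correctly, and plurality vote over the
consistent net points makes at most $Kd\log(1+8/\gamma)$ mistakes. Let
$\mathcal A$ be whichever of these two deterministic learners has the smaller
bound, and let $M_0$ be that bound.

The bandit algorithm maintains a collection of lists of labeled examples,
initially only the empty list. A list of length $m$ has weight $(2K)^{-m}$.
Given $x$, each list votes for the label that $\mathcal A$ predicts on $x$
after being run on that list. The algorithm predicts a label $\widehat y$ of
largest total weight, breaking ties by index. After a success nothing changes.
After a failure, each list that voted for $\widehat y$ is replaced by its $K-1$
extensions by $(x,y)$ with $y\ne\widehat y$.

The replaced lists carry at least a $1/K$ fraction of the total weight, and
they lose at least half of it. After $m$ mistakes the total weight is therefore
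at most $e^{-m/(2K)}$. On the other hand, there is always a list whose labels
are all correct. Each of its entries is a mistake of $\mathcal A$, so its
weight is at least $(2K)^{-M_0}$. Hence $m\le2KM_0\ln(2K)=M$.

The collection can be recomputed from the sequence of rounded examples on which
the algorithm failed. Storing at most $M$ such examples takes
$O(Md\log(2d/\gamma))$ bits. \qed

\section{Proofs of Lemmas~\ref{lemma:estimates} and~\ref{lemma:correction}}
\label{section:estimates}

\begin{proof}[Proof of Lemma~\ref{lemma:estimates}]
Part 1 is Hoeffding's inequality.

Part 2 is trivial for $m=0$. Otherwise, let $Y$ be the Hamming distance from a
uniform point to $\calX$, and let $r=\sqrt{mB/2}$. Changing one coordinate
changes $Y$ by at most one. By the bounded differences inequality
\citep{McDiarmid89}, each of the events $Y\le\Exp[Y]-r$ and $Y\ge\Exp[Y]+r$ has
probability at most $e^{-2r^2/m}=e^{-B}<2^{-B}$. Since $\Pr[Y=0]\ge2^{-B}$, we
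get $\Exp[Y]<r$. Hence $\Pr[Y>2r]\le2^{-B}$, and $2r=\sqrt{2mB}$.

For part 3 we use the following standard bound; see the proof of Theorem~4.6.1
in \citet{Vershynin18}. There is an absolute constant $c>0$ such that, for
$\beta\in(0,1)$, the Gram matrix $G$ of $m$ independent uniform points of
$\cube^n$ satisfies
\[
\Pr\big[\norm{G-nI}_{\mathrm{op}}>\beta n\big]\le2\cdot9^m e^{-c\beta^2n}.
\]
There are $2^{O(kL)}$ sets of at most $2k+1$ positions, and $\beta^2n\ge kL^2$
by \eqref{equation:parameters}. A union bound gives failure probability
$2^{-\Omega(kL^2)}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemma:correction}]
Let $E$ be the $j\times n$ matrix with rows $v_i'-v_{t_i}$. Its nonzero entries
are $\pm2$, so $\norm E_F^2\le\beta^2kn/2$. Call a position $t$
\emph{exceptional} if $\norm{Ev_t}>\beta n$. Suppose that there were $k$
exceptional positions, and let $V$ be the $n\times k$ matrix whose columns are
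their vectors. Regularity gives $\norm V_{\mathrm{op}}^2\le2n$, and so
\[
k\beta^2n^2<\norm{EV}_F^2\le\norm E_F^2\norm V_{\mathrm{op}}^2\le k\beta^2n^2,
\]
a contradiction. Thus fewer than $k$ positions are exceptional.

Fix a position $t$ that is not exceptional, and write
\[
\ip g{v_t}-e_t
=\sum_{i\le j}\varepsilon_i
\left(\frac{\ip{v_{t_i}}{v_t}}n-\mathbf 1[t=t_i]+\frac{(Ev_t)_i}n\right)
+\frac1n\sum_{i>j}\varepsilon_i\ip{v_i'}{v_t}.
\]
Apply regularity to the positions $\{t,t_1,\dots,t_j\}$. It shows that the
vector with entries $\ip{v_{t_i}}{v_t}/n-\mathbf 1[t=t_i]$, $i\le j$, has norm
at most $\beta$. So the coefficient vector of the first sum has norm at most
$2\beta$. The second term is $1/n$ times a sum of at most $2kn$ further
independent uniform signs, and its squared coefficients add up to at most
$2k/n\le\beta^2$. By part 1 of Lemma~\ref{lemma:estimates},
\[
\Pr\big[|\ip g{v_t}-e_t|>\tau\big]
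\le2\exp\Big(-\frac{\tau^2}{10\beta^2}\Big)=2^{-\Omega(L^2)}.
\]
A union bound over at most $N\le4^L$ positions finishes the proof.
\end{proof}

\section{Consequences of Theorem~\ref{theorem:lower}}
\label{section:consequences}

\begin{proof}[Proof of Corollary~\ref{corollary:halfspaces}]
Turn the binary classifier into a deterministic bandit algorithm with the same
states. It predicts class 1 when the classifier says ``inside'' and class 2
when it says ``outside''. It always updates the state as if the binary
prediction had been wrong.

Take the sequence constructed in the proof of Theorem~\ref{theorem:lower}. When
the algorithm predicts 1, the label is 2 or 3. When it predicts 2, the label is
1. So if we read class 1 as ``inside'' and the other classes as ``outside'',
then the simulated updates are the true ones, and the classifier errs in every
round.

With the vectors in \eqref{equation:weights}, an example has class 1 exactly
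when $\ip{w_1-w_2}x>0$ and $\ip{w_1-w_3}x>0$. On $x(\xi)$ these two forms equal
$\frac\alpha{\sqrt2}(\frac32\mp\ip w\xi)$. Since $|\ip w\xi|\notin(1,2)$, both
have absolute value at least $\alpha/(2\sqrt2)\ge\gamma$. Both normal vectors
have norm at most one, because $w_1$ is orthogonal to $w_2$ and $w_3$.
\end{proof}

\paragraph{Exploration on a fixed schedule.}
Let $T\ge4$ and assume \eqref{equation:memory}. Consider an algorithm with at
most $2^S$ states and an arbitrary update function $U$. In round $t$ it
predicts uniformly at random with a prescribed probability $\rho_t$, and
otherwise it predicts a label determined by its state and $x_t$. We claim that
it can be forced to make $\Omega(\sqrt T)$ mistakes in expectation.

If $\sum_t\rho_t\ge\sqrt T/4$, exploration alone costs at least $\sqrt T/6$
mistakes in expectation. Otherwise, one of $\lfloor\sqrt T\rfloor$ disjoint
windows of $\lfloor\sqrt T\rfloor$ consecutive rounds has total exploration
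probability at most $1/2$. Outside this window the adversary shows the first
standard basis vector with label 1. This example has margin at least $\gamma$
under the weights \eqref{equation:weights}. At the start of the window the
adversary computes the current state from the history. It then plays the first
$\lfloor\sqrt T\rfloor$ examples of the sequence from part 1 of
Theorem~\ref{theorem:lower}, built for the algorithm started in that state with
exploration switched off. With probability at least $1/2$ no exploration occurs
in the window, and then every round of the window is a mistake.

\begin{thebibliography}{99}

\bibitem[Alman et~al.(2026)]{APS26}
J.~Alman, S.~Patel, and R.~A. Servedio.
Learning functions of halfspaces. In \emph{STOC}, 2026. arXiv:2603.08700.

\bibitem[Auer and Long(1999)]{AL99}
P.~Auer and P.~M. Long.
Structural results about on-line learning models with and without queries.
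\emph{Machine Learning}, 36(3), 1999.

\bibitem[Beygelzimer et~al.(2019)]{BPSTWZ19}
A.~Beygelzimer, D.~P\'al, B.~Sz\"or\'enyi, D.~Thiruvenkatachari, C.-Y. Wei, and
C.~Zhang.
Bandit multiclass linear classification: Efficient algorithms for the separable
case. In \emph{ICML}, 2019. arXiv:1902.02244.

\bibitem[Blanchard(2024)]{Blanchard24}
M.~Blanchard.
Gradient descent is Pareto-optimal in the oracle complexity and memory tradeoff
for feasibility problems. In \emph{FOCS}, 2024.

\bibitem[Bun and Juvekar(2026)]{BJ26}
M.~Bun and M.~Juvekar.
UPP$^{\mathrm{cc}}$ is not closed under intersection. arXiv:2610.37634, 2026.

\bibitem[Bun et~al.(2019)]{BMT19}
M.~Bun, N.~S. Mande, and J.~Thaler.
Sign-rank can increase under intersection. In \emph{ICALP}, 2019.
arXiv:1903.00544.

\bibitem[Crammer and Singer(2003)]{CS03}
K.~Crammer and Y.~Singer.
Ultraconservative online algorithms for multiclass problems.
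\emph{Journal of Machine Learning Research}, 3, 2003.

\bibitem[Dagan et~al.(2019)]{DKS19}
Y.~Dagan, G.~Kur, and O.~Shamir.
Space lower bounds for linear prediction in the streaming model.
In \emph{COLT}, 2019.

\bibitem[Daniely and Helbertal(2013)]{DH13}
A.~Daniely and T.~Helbertal.
The price of bandit information in multiclass online classification.
In \emph{COLT}, 2013.

\bibitem[Diakonikolas et~al.(2025)]{DMRT25}
I.~Diakonikolas, M.~Ma, L.~Ren, and C.~Tzamos.
Learning intersections of two margin halfspaces under factorizable
distributions. In \emph{COLT}, 2025. arXiv:2511.09832.

\bibitem[Garg et~al.(2018)]{GRT18}
S.~Garg, R.~Raz, and A.~Tal.
Extractor-based time-space lower bounds for learning. In \emph{STOC}, 2018.

\bibitem[Kakade et~al.(2008)]{KST08}
S.~M. Kakade, S.~Shalev-Shwartz, and A.~Tewari.
Efficient bandit algorithms for online multiclass prediction.
In \emph{ICML}, 2008.

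\bibitem[Khot and Saket(2011)]{KhotSaket11}
S.~Khot and R.~Saket.
On the hardness of learning intersections of two halfspaces.
\emph{Journal of Computer and System Sciences}, 77(1), 2011.

\bibitem[Klivans and Servedio(2004)]{KS04}
A.~R. Klivans and R.~A. Servedio.
Perceptron-like performance for intersections of halfspaces.
In \emph{COLT} (open problem), 2004.

\bibitem[Klivans and Servedio(2008)]{KS08}
A.~R. Klivans and R.~A. Servedio.
Learning intersections of halfspaces with a margin.
\emph{Journal of Computer and System Sciences}, 74(1), 2008.

\bibitem[Lu(2026)]{Lu26}
S.~Lu. Learning intersections of two halfspaces. arXiv:2612.19653, 2026.

\bibitem[Marsden et~al.(2022)]{MSSV22}
A.~Marsden, V.~Sharan, A.~Sidford, and G.~Valiant.
Efficient convex optimization requires superlinear memory. In \emph{COLT}, 2022.

\bibitem[McDiarmid(1989)]{McDiarmid89}
C.~McDiarmid. On the method of bounded differences.
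In \emph{Surveys in Combinatorics}. Cambridge University Press, 1989.

\bibitem[Nisan(1992)]{Nisan92}
N.~Nisan. Pseudorandom generators for space-bounded computation.
\emph{Combinatorica}, 12(4), 1992.

\bibitem[Patel and Vempala(2026)]{PV26}
S.~Patel and S.~Vempala.
Tight bounds for learning polyhedra with a margin. arXiv:2604.14614, 2026.

\bibitem[Raz(2016)]{Raz16}
R.~Raz. Fast learning requires good memory: A time-space lower bound for parity
learning. In \emph{FOCS}, 2016.

\bibitem[Sharan et~al.(2019)]{SSV19}
V.~Sharan, A.~Sidford, and G.~Valiant.
Memory-sample tradeoffs for linear regression with small error.
In \emph{STOC}, 2019.

\bibitem[Tiegel(2024)]{Tiegel24}
S.~Tiegel. Improved hardness results for learning intersections of halfspaces.
In \emph{COLT}, 2024. arXiv:2402.15995.

\bibitem[Vershynin(2018)]{Vershynin18}
R.~Vershynin. \emph{High-Dimensional Probability}.
Cambridge University Press, 2018.

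\end{thebibliography}

\end{document}
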